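\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Minimax Rate of Private Federated Learning\\ for Every Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ clients each hold $n$ records from a common distribution, and that every record must be differentially private against the server. For convex Lipschitz losses in dimension $d$, the cost of privacy under unlimited communication is known to be about $\gamma=\sqrt d/(\epsilon n\sqrt k)$. We determine this cost when only $R$ rounds are allowed.

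Once $n$ and $k$ exceed a fixed polynomial in $1/(\epsilon\gamma)$, the minimax excess risk is $\gamma^{1-2^{-R}}$ for every $R$, up to a polylogarithmic factor. For fixed $\epsilon$ and $d\ge\epsilon^2nk$, the number of rounds needed for the optimal rate is $\log_2\log_2\min\{k,1/\gamma\}\pm O(1)$. The lower bound holds for all private protocols, with arbitrary messages, arbitrary privacy mechanisms and unlimited computation. It applies even though each client has enough data to solve the problem alone. Its proof shows that many independent private clients cannot steer the randomness of a round into a hidden subspace. Only a later round can do so, and that round brings randomness of its own.
\end{abstract}

\noindent\textbf{Keywords:} Differential Privacy, Federated Learning, Round Complexity

\section{Introduction}

In \emph{federated learning} (FL)~\cite{mcmahan}, clients keep their data and train a common model by exchanging messages with a server. If the server is not trusted, the messages themselves must be differentially private. The designer then has to choose how often the clients communicate and how much they compute in between.

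Bhaskar et al.~\cite{source} study this choice for local DP-SGD~\cite{abadi} followed by averaging. They bound the distance between private and non-private training and observe that their bound is smallest with one local epoch per round. They also argue that accuracy improves with the number of clients. Behind both statements is a question that does not depend on an algorithm:
\begin{quote}
\emph{With $k$ clients, a fixed privacy budget and $R$ rounds, what is the best possible accuracy?}
\end{quote}

We answer it for convex learning in high dimension, where privacy noise is the main source of error. In this regime it is not clear that a second round should help at all. Without privacy, one client could train alone and send its model. With privacy and a single client, one message again suffices, because the client can run any private algorithm internally. We show that privacy and federation together make interaction necessary, and we find how much each round is worth.

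\subsection*{Our Contributions.}
Write $\gamma=\sqrt d/(\epsilon n\sqrt k)$.
\begin{itemize}
\item Our main result is that, for polynomially large $n$ and $k$, every private $R$-round protocol has worst-case excess risk $\tilde\Omega(\gamma^{1-2^{-R}})$. For smooth quadratic losses we prove $\tilde\Omega(\gamma^{1-3^{-R}})$ (Theorem~\ref{thm:lower}).
\item Regularized local training followed by noisy averaging attains $O(\gamma^{1-2^{-R}}+n^{-1/2})$ (Theorem~\ref{thm:upper}). So the minimax rates for $1,2,3,\dots$ rounds are $\gamma^{1/2},\gamma^{3/4},\gamma^{7/8},\dots$ (Corollary~\ref{cor:rate}).
\item For fixed $\epsilon$ and $d\ge\epsilon^2nk$, we determine up to an additive constant how many rounds it takes to get the full benefit of $k$ clients (Theorem~\ref{thm:clients}).
\end{itemize}

\section{Related Work}

\begin{table}[htbp]
\centering
\caption{Rounds for the optimal rate with Lipschitz losses, fixed $\epsilon$ and $d\ge\epsilon^2nk$. The last column gives the protocols covered by a lower bound on rounds.}
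\label{tab:related}
\begin{tabular}{lll}
\toprule
Reference & Rounds & Lower bound covers\\
\midrule
\cite{lowy} & $\tilde O(\gamma^{-2})$ & --\\
\cite{gao} & $\tilde O(\gamma^{-1})$ & --\\
\cite{stu} & -- & local oracle queries, $n=1$\\
\cite{dagan} & -- & one round, $n=1$\\
This paper & $\log_2\log_2\min\{k,1/\gamma\}\pm O(1)$ & all protocols, every $R$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Differential Privacy in Federated Learning.}
Lowy and Razaviyayn~\cite{lowy} identified the rate $\tilde\Theta(\gamma+1/\sqrt{nk})$ for unlimited rounds. Gao et al.~\cite{gao} reached it with fewer rounds, also for clients with different distributions, and left a communication lower bound for private algorithms as an open problem. Auddy, Peng and Paul~\cite{auddy} study smooth, strongly convex M-estimation, where two rounds can be nearly optimal. Table~\ref{tab:related} summarizes the comparison.

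\paragraph{Lower Bounds on Interaction.}
Smith, Thakurta and Upadhyay~\cite{stu} asked whether distributed private learning needs interaction. They proved that it does for algorithms that examine the loss near query points. Dagan and Feldman~\cite{dagan} removed that restriction for one round and asked about several rounds. Both papers treat one record per client. The multi-round bounds of Arjevani and Shamir~\cite{arjevani} for non-private optimization restrict the form of the updates. In all these works, a client does not know a solution. In our setting every client knows one, and the difficulty lies in releasing it.

\paragraph{Earlier Techniques.}
Our algorithm is a federated form of the iterative localization of Feldman, Koren and Talwar~\cite{fkt}, whose geometric schedule has logarithmically many phases. We change the schedule and the allocation of data. Doubly exponential schedules appear in private optimization~\cite{kornowski} and batched bandits~\cite{perchet}. The stability analysis of a proximal step is from~\cite{ssss,wang}.

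Lemma~\ref{lem:posterior} is a form of the fingerprinting, or score, argument~\cite{dssuv,cwz}. That argument has been used for covariance estimation~\cite{kms} and to bound Fisher information in FL~\cite{ccv,auddy}. The new ingredients are the hard instance and the round-by-round argument of Lemmas~\ref{lem:bilinear}--\ref{lem:noise}.

\section{Preliminaries}

Models lie in the Euclidean unit ball $\B\subset\mathbb R^d$. For every record $z$, the loss $\ell(\cdot;z)$ is convex and $1$-Lipschitz on $\B$. The risk under a distribution $\mathcal D$ is $F(\theta)=\E_{z\sim\mathcal D}\,\ell(\theta;z)$. The \emph{excess risk} of an output $\hat\theta$ is $\E F(\hat\theta)-\min_\B F$. The letters $c,C$ denote positive absolute constants whose values may change.

\subsection{Federated Learning}
Each of $k$ clients holds $n$ records, all drawn independently from $\mathcal D$. In each of $R\ge1$ rounds the clients simultaneously send messages. A message is any measurable function of the client's records, its private coins, the public coins and all messages of earlier rounds, with values in a standard Borel space. Different clients have independent private coins.

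The \emph{transcript} $\cT$ consists of the public coins, which include the server's coins, and all messages. The output $\hat\theta\in\B$ is a function of $\cT$. A protocol may depend on $\ell$ but not on $\mathcal D$.

\subsection{Differential Privacy}
\begin{definition}\label{def:dp}
Let $0<\epsilon\le1$. A protocol is \emph{$\epsilon$-private} if it has at least one of the following two properties. Here $P,P'$ range over the laws of $\cT$ on any two inputs that differ in one record.
\begin{enumerate}
\item[(i)] It is $\epsilon^2/2$-zCDP~\cite{bun}: the R\'enyi divergences satisfy $D_t(P\|P')\le t\epsilon^2/2$ for all $t>1$.
\item[(ii)] It is $(\epsilon,\delta)$-DP with $\delta\le(\epsilon/d)^{16}$: $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$.
\end{enumerate}
\end{definition}

We use these standard facts~\cite{bun}. Adding $\mathcal N(0,(\Delta/\epsilon)^2I)$ to a function of Euclidean sensitivity $\Delta$ gives (i), and zCDP composes adaptively. For inputs that differ in two records, (i) gives $D_t\le2t\epsilon^2$ and (ii) gives $(2\epsilon,4\delta)$-DP. For $\delta\le1/e$, property (i) with $\epsilon/(2\sqrt{\ln(1/\delta)})$ in place of $\epsilon$ implies $(\epsilon,\delta)$-DP.

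Let $\cE_R$ be the smallest worst-case excess risk of an $\epsilon$-private $R$-round protocol. Throughout we assume
\[
\gamma:=\frac{\sqrt d}{\epsilon n\sqrt k}\le1,\qquad\text{and write}\qquad Q:=\min\{k,1/\gamma\}.
\]

\subsection{Regularized Local Training}
For a batch $I$ of $m$ records with average loss $F_I$, a center $x\in\mathbb R^d$ and $\lambda>0$, let
\[
\theta_I(x,\lambda)=\arg\min_{\theta\in\B}\ F_I(\theta)+\tfrac\lambda2|\theta-x|^2 .
\]
\begin{lemma}[cf.~\cite{ssss,wang}]\label{lem:prox}
Replacing one record moves $\theta_I$ by at most $2/(\lambda m)$. If $I\sim\mathcal D^m$, then for every $y\in\B$,
\[
\E F(\theta_I)\le F(y)+\tfrac\lambda2|y-x|^2+2/(\lambda m).
\]
\end{lemma}
\begin{proof}
Adding the strong convexity inequalities for neighboring batches gives $\lambda|\theta_I-\theta_{I'}|^2\le\frac2m|\theta_I-\theta_{I'}|$. Exchanging a record with a fresh one then shows $\E[F(\theta_I)-F_I(\theta_I)]\le2/(\lambda m)$. Finally, $F_I(\theta_I)\le F_I(y)+\frac\lambda2|y-x|^2$.
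\end{proof}

\section{Analysis of Rounds in Private Federated Learning}

\subsection{Private Federated Learning Using Local Training}
A \emph{stage} with parameters $(g,m,\lambda)$ updates the center $x$ as follows. Each of $g$ clients takes a batch $I$ of $m$ unused records and releases $\theta_I(x,\lambda)$ plus Gaussian noise of standard deviation $2/(\epsilon\lambda m)$ in each coordinate. The new center is the average of these releases.

\begin{algorithm}[htbp]
\caption{Private federated localization}\label{alg}
\begin{algorithmic}[1]
\State If $Q\le4$, set $R\gets1$. Otherwise set $R\gets\min\{R,\lceil\log_2\log_2Q\rceil\}$.
\State Set $s=\max\{Q^{2^{-R}},1/(\gamma\sqrt n)\}$, $\lambda_r=4^r\gamma s^{2^r-1}$ for $r\ge1$, and $x=0$.
\For{$r=1,\dots,R-1$}
\State Run the stage $(\lfloor k2^{-r}\rfloor,n,\lambda_r)$ on unused clients.
\EndFor
\If{$k>1/\gamma$}
\State Run the stage $(\lfloor k2^{-R}\rfloor,n,\lambda_R)$ on unused clients.
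\Else
\State One unused client runs the stages $(1,\lfloor n2^{-t}\rfloor,8^{t-1}\lambda_R)$ for $t=1,\dots,\lfloor\log_2n\rfloor$ internally, and sends the final center.
\EndIf
\State Return the projection of $x$ onto $\B$.
\end{algorithmic}
\end{algorithm}

After line 1, either $2^R\le k$ or $k=R=1$. So every group that is used is nonempty, and there are enough clients.

\paragraph{Threat Model.} The server, the other clients and any eavesdropper see the whole transcript. There are no secret keys or private channels between clients.

\subsection{Privacy Analysis}
\begin{claim}
Algorithm~\ref{alg} is $\epsilon^2/2$-zCDP.
\end{claim}
\begin{proof}
Given the earlier releases, a record affects at most one release. By Lemma~\ref{lem:prox}, the noise in that release is calibrated to its sensitivity. Adaptive composition and post-processing give the claim.
\end{proof}
Thus all our bounds on $\cE_R$ hold for zCDP alone. For $(\epsilon,\delta)$-DP alone, rescaling $\epsilon$ multiplies the upper bound by $O(\sqrt{\log(1/\delta)})$.

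\subsection{Effect of the Number of Rounds on Performance}

\paragraph{Motivation.} Training near a center that is at distance $\rho$ from a good model costs $\lambda\rho^2$ in bias and leaves noise of norm $\gamma/\lambda$. If we can afford error $s\gamma$, a round therefore turns $\rho$ into $\rho^2/s$. The next two theorems show that this squaring is achievable and essentially the best possible.

\begin{theorem}\label{thm:upper}
For every $R\ge1$, Algorithm~\ref{alg} has excess risk at most $C\big(\gamma\,Q^{2^{-R}}+n^{-1/2}\big)$.
\end{theorem}
\begin{proof}
Line 1 increases $Q^{2^{-R}}$ by a factor of at most $2$, so it suffices to prove the bound $Cs\gamma$. For each stage let $x'$ be the new center and $y'\in\B$ the same average without noise. Let $(x,y)$ be the previous pair, starting from $x=0$ and a minimizer $y$ of $F$. The stage uses fresh records, so Lemma~\ref{lem:prox} and convexity give
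\begin{equation}\label{eq:stage}
\E F(y')\le\E F(y)+\frac\lambda2\E|y-x|^2+\frac2{\lambda m},\qquad
\E|y'-x'|^2=\frac{4\gamma^2}{\lambda^2}\cdot\frac kg\cdot\frac{n^2}{m^2}.
\end{equation}
For the last pair and any $\lambda>0$, the output satisfies
\begin{equation}\label{eq:last}
F(\hat\theta)\le F(y)+|y-x|\le F(y)+\tfrac\lambda2|y-x|^2+1/(2\lambda).
\end{equation}
Let $(x_r,y_r)$ be the pair after the $r$-th group of clients. Since $\lfloor k2^{-r}\rfloor\ge k2^{-r-1}$, we have $\lambda_{r+1}\E|y_r-x_r|^2\le2^{5-r}s\gamma$, and this also holds for $r=0$. Moreover $\sum_r2/(\lambda_rn)\le1/(s\gamma n)\le s\gamma$.

If $k>1/\gamma$, sum \eqref{eq:stage} and apply \eqref{eq:last} with $\lambda=\lambda_{R+1}$. The only term not yet bounded is $1/(2\lambda_{R+1})\le s/(\gamma Q^2)=s\gamma$.

If $k\le1/\gamma$, apply \eqref{eq:last} with $\lambda=8^{\lfloor\log_2n\rfloor}\lambda_R\ge n\lambda_R/2$. The terms not yet bounded total at most
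\[
\frac C{\lambda_R}\sum_{t\ge0}\Big(\frac{2^t}{8^tn}+\frac{4^tk\gamma^2}{8^t}\Big)\le\frac{C(1/n+k\gamma^2)}{\lambda_R}\le Cs\gamma,
\]
because $\lambda_R\ge s\gamma$ and $\lambda_R\ge k\gamma/s$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:lower}
There are absolute constants $c,C_0>0$ such that the following holds. Let
\[
N=\min\{\epsilon^2k,\ \epsilon^2n\gamma\}\ge C_0,\qquad M=\min\{1/\gamma,\ N^{1/200}\}.
\]
For every $R\ge1$ there is a convex $1$-Lipschitz loss on which every $\epsilon$-private $R$-round protocol has, for some $\mathcal D$, excess risk at least
\[
\frac{c\,\gamma\,\mu}{\log_2^4(2\mu)},\qquad\text{where }\mu=M^{2^{-R}}.
\]
With $\mu=M^{3^{-R}}$, the same holds for a loss that is also quadratic and $1$-smooth in $\theta$.
\end{theorem}

\begin{corollary}\label{cor:rate}
If $N\ge\max\{C_0,\gamma^{-200}\}$, then for every $R\ge1$,
\[
\frac{c\,\gamma^{1-2^{-R}}}{\big(1+2^{-R}\log_2(1/\gamma)\big)^4}\ \le\ \cE_R\ \le\ C\,\gamma^{1-2^{-R}}.
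\]
\end{corollary}
\begin{proof}
Here $M=Q=1/\gamma$ and $n^{-1/2}\le\gamma$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

Appendix~\ref{app} contains the full proof of Theorem~\ref{thm:lower}. Here is an outline for the Lipschitz case, ignoring logarithms. The risk has a linear term of weight $s\gamma$ and $R$ independent penalties. Penalty $r$ confines good models to within $\rho_r$ of a random subspace, and a fraction $s\gamma/\rho_r$ of the records carries it. Let $\sigma_r$ measure the randomness that round $r$ contributes to the output, outside a few directions.
\begin{enumerate}
\item Privacy bounds the response of the output to a parameter. If a fraction $p$ of the records carries the parameter, the response through round $r$ is at most $\sigma_rp/\gamma$.
\item The score of a round is a sum of $k$ small independent terms. Such a sum is almost uncorrelated with the shape of that round's randomness. Hence only later rounds can move this randomness into a hidden subspace. By the first step, $\sigma_r\lesssim\rho_r+(s/\rho_r)\sum_{q>r}\sigma_q$.
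\item Take $\rho_1\ll1/s$ and $\rho_{r+1}=\rho_r^2/s$. Backward induction gives $\sigma_r\lesssim\rho_r$. The total response to the linear term is then $s\sum_r\sigma_r\ll1$, which is too small for an accurate output.
\end{enumerate}
The construction is possible as long as $s\gamma/\rho_R\approx\gamma s^{2^R}$ is below $1$.

The exact exponent depends on one more device. Each penalty has a spectrum that increases by factors of two, and we only rotate adjacent spectral bands into each other. A record reveals little about such a rotation, however narrow the set of good models is.

\subsection{Effect of the Number of Clients}
A single client can reach excess risk $O(\gamma\sqrt k+n^{-1/2})$ with one message. The next theorem counts the rounds needed to remove the factor $\sqrt k$.

\begin{theorem}\label{thm:clients}
There is an absolute constant $K_0\ge2$ such that the following holds. Let $d\ge\epsilon^2nk$ and $K_0\le K\le Q$. The least $R\ge1$ with $\cE_R\le K\gamma$ is
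\[
\log_2\frac{\log\min\{k,1/\gamma\}}{\log K}\ \pm\ O(1),
\]
where the $O(1)$ depends only on $\epsilon$.
\end{theorem}
\begin{proof}
The assumption on $d$ says that $\gamma\ge n^{-1/2}$. If $2^R\ge2\log Q/\log K$, Theorem~\ref{thm:upper} gives $\cE_R\le C\sqrt K\gamma\le K\gamma$.

For the converse we may assume $Q\ge\max\{\epsilon^{-4},C_0^2\}$, since otherwise the claimed lower bound is trivial. As $n\gamma\ge1/\gamma$, we have $N\ge\epsilon^2Q\ge\sqrt Q$ and $M\ge Q^{1/400}$. If $\cE_R\le K\gamma$ and $K_0$ is large, Theorem~\ref{thm:lower} forces $\mu\le K^2$. Thus $2^R\ge\log Q/(800\log K)$.
\end{proof}

\section{Observations}
\begin{itemize}
\item \textbf{Local training saves almost all rounds.} Suppose each round only evaluates subgradients at one broadcast point. When all records are equal, this is a first-order method with $R$ queries. It needs $\Omega(\gamma^{-2})$ rounds for error $O(\gamma)$ in sufficiently high dimension~\cite{ws}. Algorithm~\ref{alg} needs $O(\log\log(1/\gamma))$ rounds when $\gamma\ge n^{-1/2}$, and each client speaks at most once.
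\item \textbf{Rounds limit the value of more clients.} In the range of Corollary~\ref{cor:rate}, with $n,d,\epsilon$ fixed, the error scales as $k^{-1/2+2^{-R-1}}$ up to logarithms. For one round this is $k^{-1/4}$.
\item \textbf{Smoothness does not remove the need for interaction.} By the second part of Theorem~\ref{thm:lower} and the proof of Theorem~\ref{thm:clients}, quadratic losses also need $\Theta(\log\log Q)$ rounds for excess risk $O(\gamma)$. The hard quadratics have per-record Hessians of high rank, so this is not a statement about ordinary linear regression.
\end{itemize}

\section{Conclusion}
We determined the exponent of the minimax excess risk of private federated convex learning for every number of rounds, over all protocols. We also found the number of rounds needed for the optimal rate, up to an additive constant. The bounds match when the clients share a distribution and the privacy error dominates the local sampling error $n^{-1/2}$. We did not optimize the exponents $16$ and $200$. The logarithmic gap in Corollary~\ref{cor:rate} and the exact exponent for smooth losses are not settled here.

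\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\|X\|_p=(\E|X|^p)^{1/p}$.

We use the Gaussian Poincar\'e inequality and the equivalence of $L^p$ norms for Gaussian polynomials of bounded degree. A standard Gaussian vector in $\mathbb R^m$ has expected norm at least $\sqrt{m/2}$, and its norm exceeds $\sqrt m+t$ with probability at most $e^{-t^2/2}$. The operator norm of a standard Gaussian $d\times d$ matrix exceeds $2\sqrt d+t$ with probability at most $e^{-t^2/2}$.

Let $\nu=1$ for the Lipschitz statement and $\nu=2$ for the quadratic one. Put $\beta=1+\nu$, so that $M=\mu^{\beta^R}$. Until the last paragraph we assume $\mu\ge\mu_0$, a large absolute constant. The constants $C$ do not depend on $\mu_0$.

\subsection{The hard instance}
For $1\le r\le R$ define
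\begin{gather*}
L=\log_2\mu,\qquad s=\mu/L^4,\qquad w=s\gamma,\qquad K_r=4\cdot6^rL,\\
\rho_r=6^{4r}\mu^{-(\beta^r-1)/\nu},\qquad \sigma_r=K_r\rho_r,\qquad p_0=w,\qquad p_r=16w\rho_r^{-\nu},
\end{gather*}
and let $\sigma_{R+1}=0$. For large $\mu_0$ we have $s\ge1$ and $\sigma_1\le1$, and both $\rho_r$ and $\sigma_r$ at least halve at each step. Using $d=k(\epsilon n\gamma)^2$ and $\sum_{r\le R}\beta^r\le2\beta^R$, we get
\begin{equation}\label{eq:par1}
R\le M,\qquad K_r\le\rho_r^{-1}\le\rho_r^{-\nu}\le M/\mu,\qquad \prod_{r\le R}\frac{14}{\sigma_r^2}\le M^4,\qquad d\ge N\ge M^{200}.
\end{equation}
Hence $\sum_{j=0}^Rp_j\le33wM/\mu\le33/L^4\le1$. Also $p_r/\gamma\le16M$, and $\rho_{r+1}/\rho_r^\beta\le6^{4-4r}/\mu$ for $r<R$. Therefore
\begin{equation}\label{eq:par2}
K_r^3\,\frac{p_r}\gamma\,\sigma_{r+1}\le C\rho_r,\qquad K_r^3\,\frac{p_r}\gamma\,M^{-6}\le16\rho_r^2 .
\end{equation}

\paragraph{The hidden parameter.} Let $\omega=(v,U_1,\dots,U_R)$ have independent components, with $v\sim\mathcal N(0,I_d)$ and each $U_r$ a Haar-distributed orthogonal matrix. Let $T_r=\lceil\beta^rL\rceil\le2^{-r-1}K_r$.

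Split the rows of $U_r$ into \emph{bands} $0,\dots,T_r$. Each band $t\ge1$ has $\lfloor d/K_r\rfloor$ rows, and band $0$ has the rest. Every band has at least $d/(2K_r)$ rows, and at most $2^{-r-1}d$ rows lie outside band $0$. Let $\Lambda_r$ be the diagonal matrix with entries $2^{t-T_r}$ on band $t$. Let $V_r$ consist of the rows of $U_r$ in the top band $T_r$.

\paragraph{The records.} A record has label $j\in\{0,\dots,R\}$ with probability $p_j$. Otherwise it is blank and has zero loss. A labeled record contains a vector or matrix $Z$, built from a fresh standard Gaussian vector or $d\times d$ matrix $G$:
\begin{align*}
\text{label }0:&\quad Z=(v+G)/\sqrt d, &\ell&=-\ip Z\theta/18,\\
\text{label }r\ge1:&\quad Z=G\Lambda_rU_r/\sqrt d, &\ell&=|Z\theta|^\nu/18.
\end{align*}
If $\|Z\|_\op>3$, the loss is replaced by zero. All these losses are convex and $1$-Lipschitz on $\B$. For $\nu=2$ they are $1$-smooth polynomials of degree at most two.

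Expectations now include $\omega$. Suppose, for a contradiction, that some $\epsilon$-private protocol has average excess risk at most $w/200$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=1$ on $(-\infty,1/2]$, $\zeta=0$ on $[1,\infty)$ and $|\zeta'|\le3$. Define
\[
\psi=\prod_{r=1}^R\zeta\big(|V_r\hat\theta|/\rho_r\big),\qquad Y_R=\psi\,\hat\theta .
\]
\begin{lemma}\label{lem:accurate}
We have $|Y_R|\le1$, $|V_rY_R|\le\rho_r$ for all $r$, and $\E\ip v{Y_R}\ge\sqrt d/3$.
\end{lemma}
\begin{proof}
The first two statements are immediate. Let $\tilde F$ be the risk without the truncation at $\|Z\|_\op>3$. For some $c_*\in[1/2,1]$,
\[
\frac{18}w\tilde F(\theta)=-\frac{\ip v\theta}{\sqrt d}+16c_*\sum_r\big(|\Lambda_rU_r\theta|/\rho_r\big)^\nu .
\]
For each label, truncation has probability at most $e^{-d/2}$. By Cauchy--Schwarz, $\E\sup_\B|F-\tilde F|\le CwMe^{-d/4}$, which is negligible compared with $w$ by \eqref{eq:par1}.

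The spans of the $R$ bands numbered $0$ intersect in a subspace of dimension at least $d/2$, independent of $v$. Let $\theta^\circ$ be the normalized projection of $v$ onto it. Then $\E\ip v{\theta^\circ}\ge\sqrt d/2$ and $|\Lambda_rU_r\theta^\circ|=2^{-T_r}\le6^{-4r}\rho_r/\mu$. Comparing $\hat\theta$ with $\theta^\circ$ gives
\[
\frac{18}w\E\tilde F(\hat\theta)\le-\frac12+\frac1\mu+\frac{18}{200}+CMe^{-d/4}\le-\frac25 .
\]
Since $1-\psi\le4\sum_r(|V_r\hat\theta|/\rho_r)^\nu$ and $|V_r\theta|\le|\Lambda_rU_r\theta|$, it follows that $\E[\ip v{\hat\theta}-2\sqrt d(1-\psi)]\ge2\sqrt d/5$. Finally,
\[
\ip v{Y_R}\ge\ip v{\hat\theta}-2\sqrt d(1-\psi)-(|v|-2\sqrt d)_+,
\]
and the last term has negligible expectation.
\end{proof}

\subsection{Scores of a private protocol}
Let $\cT_r$ be the transcript after $r$ rounds. Let $\cF_r$ be generated by $\omega$, the labels of all records, and $\cT_r$, and write $\E_r=\E[\,\cdot\mid\cF_r]$.

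Given $\cF_0$, the clients' records and private coins are independent across clients. Given the past, each message depends on one client only. By induction, \emph{the clients remain independent given $\cF_r$}. In particular, let $W_i,W_{i'}$ be square-integrable functions of $\cF_0$ and the data of two different clients, centered given $\cF_0$. Then
\begin{equation}\label{eq:orth}
\E\ip{\E_rW_i}{\E_rW_{i'}}=\E\ip{W_i}{W_{i'}}=0.
\end{equation}

We differentiate in $\omega$, keeping the labels and the transcript fixed. The symbol $\partial$ denotes one of the following \emph{families} of derivatives.
\begin{itemize}
\item The family with label $0$ consists of the partial derivatives in $v$.
\item For $j\ge1$ and $0\le t<T_j$, the family $(j,t)$ has label $j$. Its members $\partial_{ab}$ are indexed by $a$ in band $t$ and $b$ in band $t+1$. They rotate two rows $u_a,u_b$ of $U_j$, with $\partial_{ab}u_a=u_b/\sqrt d$ and $\partial_{ab}u_b=-u_a/\sqrt d$.
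\end{itemize}
Fix a family with label $j$, and put
\[
g=\frac{p_j}\gamma\sqrt d=\epsilon np_j\sqrt k .
\]
Only records with label $j$ have a nonzero score $\xi=\partial\log(\text{density})$. For $j=0$ we have $\xi=G$. For $j\ge1$ the log-density is a constant minus $\frac d2\sum_a|Zu_a|^2/(\Lambda_j)_{aa}^2$. Adjacent bands differ by a factor of two, so
\[
\xi_{ab}=-\tfrac32\ip{G_a}{G_b}/\sqrt d,
\]
where $G_a$ is column $a$ of $G$. Viewed as a vector, $\xi$ satisfies in both cases
\begin{equation}\label{eq:xi}
\E\xi=0,\quad \E\xi\xi^\top=c_\xi I\ \text{ with }c_\xi\le\tfrac94,\quad \|\xi\|_{16}\le Cd,\quad \operatorname{Var}(\xi^\top A\xi)\le C|A|^2\ \text{ for all }A.
\end{equation}
For the last bound, take $A$ symmetric. The differential of $G\mapsto\xi$ has operator norm at most $1+3\|G\|_\op/\sqrt d$. The Poincar\'e inequality and Cauchy--Schwarz bound the variance by $C\|A\xi\|_4^2\le C\|A\xi\|_2^2\le C|A|^2$.

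\begin{lemma}\label{lem:posterior}
Fix $\omega$ and the labels. Let $W$ be a centered vector-valued function of at most two records, with $\E WW^\top\preceq CI$ and $\|W\|_8\le Cd^2$. Then $\|\E[W\mid\cT_r]\|_4\le C\epsilon$ for every $r$.
\end{lemma}
\begin{proof}
By Jensen's inequality we may take $r=R$. Let $m=\E[W\mid\cT]$ and $f(\cT)=|m|^2m$. Let $\cT'$ be a transcript generated after replacing the records in question by independent copies. It has the law of $\cT$ and is independent of $W$. Hence
\[
\|m\|_4^4=\E\ip{f(\cT)}W-\E\ip{f(\cT')}W,\qquad \|\ip{f(\cT')}W\|_{4/3}\le C\|m\|_4^3 .
\]
Let $P,P'$ be the densities of $\cT,\cT'$ given all records and the copies.

In case (i) of Definition~\ref{def:dp}, $h=\log(P/P')$ satisfies $\E_{P'}e^{th}\le e^{2\epsilon^2t(t-1)}$ for $t\ge1$ and for $t\le0$. Take $t=\pm5/\epsilon$ and use $|e^h-1|^4\le24\epsilon^4e^{5|h|/\epsilon}$. This gives $\E_{P'}|P/P'-1|^4\le C\epsilon^4$. By H\"older's inequality, $\|m\|_4^4\le C\epsilon\|m\|_4^3$.

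In case (ii), use
\[
|P-P'|\le(e^{2\epsilon}-1)P'+(P-e^{2\epsilon}P')_++(P'-e^{2\epsilon}P)_+ .
\]
The last two terms have mass at most $4\delta$ each, and are dominated by $P$ and $P'$ respectively. Cauchy--Schwarz and H\"older give
\[
\|m\|_4^4\le C\epsilon\|m\|_4^3+4\sqrt\delta\,\|W\|_8^4\le C\epsilon\|m\|_4^3+C\epsilon^4 .\qedhere
\]
\end{proof}

Let $\Xi_i$ be the sum of the scores of the records of client $i$. Define
\[
S_r=\sum_i\E_r\Xi_i,\qquad D_{r,i}=\E_r\Xi_i-\E_{r-1}\Xi_i,\qquad D_r=\sum_iD_{r,i},\qquad \Gamma_r=\E_{r-1}[D_rD_r^\top].
\]
\begin{lemma}\label{lem:scores}
Given $\cF_{r-1}$, the $D_{r,i}$ are independent and centered. Moreover:
\begin{enumerate}
\item[(a)] $\|D_{r,i}\|_4\le Cg/\sqrt k$ and $\|S_r\|_2,\|D_r\|_2\le Cg$;
\item[(b)] $(\E\|\Gamma_r\|_\op)^{1/2}\le CgM^{-50}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By independence of the clients, $\E_r\Xi_i$ depends only on $\cF_{r-1}$ and the $r$-th message of client $i$. This proves the first statement.

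Let $n_i$ be the number of records of client $i$ with label $j$. Since $np_j\ge1$, we have $\|n_i\|_4\le Cnp_j$. Applying Lemma~\ref{lem:posterior} to each record gives $\|\E_r\Xi_i\|_4\le C\epsilon np_j$. With \eqref{eq:orth}, this proves (a).

For (b), let $A_i=\E_{r-1}[\Xi_i\Xi_i^\top-c_\xi n_iI]$. Then
\[
\Gamma_r=\sum_i\E_{r-1}[D_{r,i}D_{r,i}^\top]\preceq\sum_i\E_{r-1}[\Xi_i\Xi_i^\top]=c_\xi\sum_in_iI+\sum_iA_i .
\]
The matrix $\Xi_i\Xi_i^\top-c_\xi n_iI$ is a sum of $n_i^2$ terms, each of the form $\xi\xi^\top-c_\xi I$ or $\xi\xi'^\top$ with $\xi,\xi'$ independent. By \eqref{eq:xi}, Lemma~\ref{lem:posterior} applies to each term. So $\|A_i\|_2\le C\epsilon(np_j)^2$. The $A_i$ are orthogonal by \eqref{eq:orth}. Using $p_j\ge\gamma$,
\[
\E\|\Gamma_r\|_\op\le Cknp_j+C\sqrt k\,\epsilon(np_j)^2=Cg^2\Big(\frac1{\epsilon^2np_j}+\frac1{\epsilon\sqrt k}\Big)\le\frac{Cg^2}{\sqrt N}.\qedhere
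\]
\end{proof}

\paragraph{Differentiating conditional expectations.} For the $\cF_r$-measurable vectors $Y$ used below,
\begin{equation}\label{eq:rule}
\partial\,\E_{r-1}Y=\E_{r-1}[\partial Y+YD_r^\top],\qquad \partial\,\E_0Y=\E_0[\partial Y+YS_r^\top].
\end{equation}
To justify this, fix the labels. Let $\bar\E$ refer to the model in which all entries of every $\sqrt dZ$ are independent $\mathcal N(0,2)$. The density $f_\omega$ of the data relative to this model is positive. It and its derivatives are bounded, locally uniformly in $\omega$. So $q_r=\bar\E[f_\omega\mid\cT_r]$ is positive and continuously differentiable, and
\[
q_0=1,\qquad\partial\log q_r=S_r,\qquad \E_{r-1}Y=\bar\E[Yq_r\mid\cT_{r-1}]/q_{r-1}.
\]
Call $Y$ \emph{regular} if it is bounded and continuously differentiable in $\omega$, and $q_r$ times its derivative is bounded locally uniformly in $\omega$. For regular $Y$, dominated convergence gives \eqref{eq:rule} and shows that $\E_{r-1}Y$ is regular at time $r-1$. Smooth functions of regular variables are regular, and $Y_R$ is regular. This covers every use of \eqref{eq:rule}.

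\subsection{A bilinear estimate}
The next lemma says that a sum of many small independent matrices cannot align with a product of two well-spread vectors. The vectors may depend on the matrices in any way.

\begin{lemma}\label{lem:bilinear}
Let $D=\sum_iD_i$ be a sum of independent centered random matrices. Let $x,y$ be random vectors with $|x|,|y|\le2$ and $\E xx^\top,\E yy^\top\preceq\kappa I$. Then
\[
\E|x^\top Dy|\le C\kappa^{1/6}\|D\|_2+C\Big(\sum_i\E|D_i|^4\Big)^{1/4}.
\]
\end{lemma}
\begin{proof}
Put $V=\E|D|^2$ and $q=\kappa^{-2/3}$. Let $\Pi$ and $\Pi'$ project onto the eigenspaces of $\E DD^\top$ and $\E D^\top D$ with eigenvalues above $V/q$. Both have rank at most $q$. Let $B_i=(I-\Pi)D_i(I-\Pi')$ and $B=\sum_iB_i$. Then
\[
|x^\top Dy|\le2\big(|\Pi x|+|\Pi'y|\big)|D|+4\|B\|_\op .
\]
The first term has expectation at most $4\sqrt{\kappa qV}=4\kappa^{1/6}\sqrt V$.

Now expand $\E\tr(BB^\top BB^\top)$. Terms in which an index occurs only once vanish. Terms with a single index total at most $\sum_i\E|D_i|^4$. Two distinct indices can be paired in three ways, and the crossing pairing satisfies $\tr((B_iB_{i'}^\top)^2)\le|B_iB_{i'}^\top|^2$. Hence
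\[
\E\|B\|_\op^4\le\sum_i\E|D_i|^4+|\E BB^\top|^2+2|\E B^\top B|^2\le\sum_i\E|D_i|^4+3V^2/q,
\]
because both expected matrices have trace at most $V$ and operator norm at most $V/q$. Since $q^{-1/4}=\kappa^{1/6}$, the lemma follows.
\end{proof}

\subsection{Removing the rounds one at a time}
Let $\kappa=M^{-36}$. For $r=R,R-1,\dots,1$ define
\begin{gather*}
\Delta_r=Y_r-\E_{r-1}Y_r,\qquad \Sigma_r=\E_{r-1}[\Delta_r\Delta_r^\top],\qquad P_r=\kappa(\kappa I+\Sigma_r)^{-1},\\
H_r=\Sigma_rP_r=\kappa(I-P_r),\qquad \varphi_r=\tr H_r,\qquad \chi_r=\zeta(\varphi_r/\sigma_r^2),\qquad Y_{r-1}=\chi_r\,\E_{r-1}Y_r .
\end{gather*}
Thus $\varphi_r$ is the variance contributed by round $r$, with each eigenvalue softly capped at $\kappa$. Each $Y_r$ is $\cF_r$-measurable and inherits the bounds $|Y_r|\le1$ and $|V_jY_r|\le\rho_j$ for all $j$. We also have
\begin{equation}\label{eq:order}
P_r\Sigma_rP_r\preceq H_r\preceq\Sigma_r,\qquad H_r\preceq\kappa I,\qquad \varphi_r\le\tr\Sigma_r\le1 .
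\end{equation}
For a member $\partial_e$ of a family, $\partial_eH_r=P_r(\partial_e\Sigma_r)P_r$. Apply \eqref{eq:rule} to $Y_r$ and to $Y_rY_r^\top$, and use $\E_{r-1}D_r=0$. With $y_r=P_r\Delta_r$, this gives
\begin{equation}\label{eq:dH}
\partial_eH_r=\E_{r-1}\big[(D_r)_e\,y_ry_r^\top+(P_r\partial_eY_r)\,y_r^\top+y_r\,(P_r\partial_eY_r)^\top\big].
\end{equation}
Let $J_r=\partial Y_r$ be the Jacobian, with one column for each member of the family.

\begin{lemma}\label{lem:jacobian}
For every family and every $0\le r\le R$,
\[
(\E\|J_r\|_*^2)^{1/2}\le Cg\,(\sigma_{r+1}+M^{-6}).
\]
\end{lemma}
\begin{proof}
Let $\mathsf a_r$ and $\mathsf b_r$ be the $L^2$ norms of $\|J_r\|_\op$ and $\|J_r\|_*$. Let $\eta=CgM^{-50}$, with $C\ge1$, be the bound in Lemma~\ref{lem:scores}(b).

The output $\hat\theta$ depends only on the transcript, so $J_R=\hat\theta(\partial\psi)^\top$ has rank at most one. It vanishes for label $0$. For label $j\ge1$ we have $|\partial\psi|\le3/(\rho_j\sqrt d)\le g/d$. So $\mathsf a_R=\mathsf b_R\le\eta$.

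Put $X_r=\E_{r-1}[\Delta_rD_r^\top]$. By \eqref{eq:rule},
\[
J_{r-1}=\chi_r\,(\E_{r-1}J_r+X_r)+(\E_{r-1}Y_r)(\partial\chi_r)^\top .
\]
Cauchy--Schwarz gives $\|X_r\|_\op\le\|\Gamma_r\|_\op^{1/2}$. Splitting $X_r=P_rX_r+\kappa^{-1}H_rX_r$ and using \eqref{eq:order},
\[
\|X_r\|_*\le\E_{r-1}\big[|y_r||D_r|\big]+\kappa^{-1}\|X_r\|_\op\le\sqrt{\varphi_r\tr\Gamma_r}+\kappa^{-1}\|\Gamma_r\|_\op^{1/2}.
\]
Taking traces in \eqref{eq:dH} gives $\partial\varphi_r=\E_{r-1}[\,|y_r|^2D_r+2J_r^\top P_ry_r]$. Since $|y_r|\le2$,
\[
|\partial\chi_r|\le\frac{12}{\sigma_r^2}\Big(\|\Gamma_r\|_\op^{1/2}+\E_{r-1}\|J_r\|_\op\Big).
\]
Finally, $\chi_r\sqrt{\varphi_r}\le\sigma_r$. Taking $L^2$ norms and using Lemma~\ref{lem:scores}, we obtain
\[
\mathsf a_{r-1}+\eta\le\frac{14}{\sigma_r^2}(\mathsf a_r+\eta),\qquad
\mathsf b_{r-1}\le\mathsf b_r+Cg\sigma_r+\frac\eta\kappa+\frac{12}{\sigma_r^2}(\mathsf a_r+\eta).
\]
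By the first recursion and \eqref{eq:par1}, the last term is at most $2M^4\eta$. Summing the second recursion gives
\[
\mathsf b_r\le\eta+Cg\sum_{q>r}\sigma_q+R\,(M^{36}+2M^4)\,\eta\le Cg\,(\sigma_{r+1}+M^{-6}).\qedhere
\]
\end{proof}

We now use penalty $r$ to bound the randomness of round $r$. This shows that the cutoff $\chi_r$ is rarely active.

\begin{lemma}\label{lem:noise}
For every $1\le r\le R$, we have $\E\varphi_r\le C\sigma_r^2/K_r$.
\end{lemma}
\begin{proof}
Let $U^t$ be the matrix of the $d_t$ rows of $U_r$ in band $t$. Define the average variance per direction in that band,
\[
\pi_t=\frac1{d_t}\,\E\tr\big(U^tH_r(U^t)^\top\big).
\]
Then $\E\varphi_r=\sum_td_t\pi_t\le d\max_t\pi_t$. For the top band, \eqref{eq:order} gives $d_{T_r}\pi_{T_r}\le\E|V_rY_r|^2\le\rho_r^2$. So $d\pi_{T_r}\le2K_r\rho_r^2$.

To compare adjacent bands, use the family $(r,t)$, and view its scores as $d_t\times d_{t+1}$ matrices. The variable $f_{ab}=u_a^\top H_ru_b$ is $\cF_{r-1}$-measurable. Rotations preserve Haar measure, so $\E[\partial_{ab}\E_0f_{ab}]=0$. By \eqref{eq:rule}, this reads $\E[\partial_{ab}f_{ab}+f_{ab}(S_{r-1})_{ab}]=0$. Also
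\[
\partial_{ab}f_{ab}=\frac{u_b^\top H_ru_b-u_a^\top H_ru_a}{\sqrt d}+u_a^\top(\partial_{ab}H_r)u_b .
\]
Summing over $a,b$ and inserting \eqref{eq:dH} gives
\begin{equation}\label{eq:bands}
\frac{d_td_{t+1}}{\sqrt d}\,(\pi_t-\pi_{t+1})=\mathrm I+\mathrm{II}+\mathrm{III},
\end{equation}
where
\begin{align*}
\mathrm I&=\E\ip{U^tH_r(U^{t+1})^\top}{S_{r-1}},\\
\mathrm{II}&=\E\big[(U^ty_r)^\top D_r\,(U^{t+1}y_r)\big],\\
\mathrm{III}&=\E\sum_{a,b}\big[(u_a^\top P_r\partial_{ab}Y_r)(u_b^\top y_r)+(u_a^\top y_r)(u_b^\top P_r\partial_{ab}Y_r)\big].
\end{align*}
These terms come from the earlier rounds, the current round and the later rounds, respectively.

\emph{Earlier rounds.} By \eqref{eq:order}, $|H_r|^2\le\kappa$. So $|\mathrm I|\le C\sqrt\kappa\,g\le CgM^{-6}$.

\emph{The current round.} We have $|y_r|\le2$ and $\E_{r-1}y_ry_r^\top\preceq\kappa I$. Apply Lemma~\ref{lem:bilinear} conditionally on $\cF_{r-1}$, and then Jensen's inequality and Lemma~\ref{lem:scores}(a). This gives
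\[
|\mathrm{II}|\le Cg\,(\kappa^{1/6}+k^{-1/4})\le CgM^{-6}.
\]

\emph{Later rounds.} The sum in $\mathrm{III}$ is linear in $J_r$. Consider a rank-one Jacobian with columns $A_{ab}z$, where $|A|=|z|=1$. For it the sum equals
\[
(U^tP_rz)^\top A\,(U^{t+1}y_r)+(U^ty_r)^\top A\,(U^{t+1}P_rz),
\]
which has absolute value at most $2|y_r|$. By the singular value decomposition, \eqref{eq:order} and Lemma~\ref{lem:jacobian},
\[
|\mathrm{III}|\le2\,\E\big[|y_r|\,\|J_r\|_*\big]\le Cg\sqrt{\E\varphi_r}\,(\sigma_{r+1}+M^{-6}).
\]

Substitute these bounds into \eqref{eq:bands}. Since $d_t,d_{t+1}\ge d/(2K_r)$, $g=p_r\sqrt d/\gamma$ and $\varphi_r\le1$,
\[
d\,|\pi_t-\pi_{t+1}|\le CK_r^2\,\frac{p_r}\gamma\Big(\sigma_{r+1}\sqrt{\E\varphi_r}+M^{-6}\Big).
\]
There are $T_r\le K_r$ adjacent pairs of bands. Summing over them and using \eqref{eq:par2},
\[
\E\varphi_r\le2K_r\rho_r^2+C\rho_r\sqrt{\E\varphi_r}+C\rho_r^2 .
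\]
Hence $\E\varphi_r\le CK_r\rho_r^2=C\sigma_r^2/K_r$.
\end{proof}

\subsection{Completing the proof}
Both $v$ and $\chi_r$ are $\cF_{r-1}$-measurable. By Cauchy--Schwarz, Markov's inequality and Lemma~\ref{lem:noise},
\[
\E\ip v{Y_r}-\E\ip v{Y_{r-1}}=\E\big[(1-\chi_r)\ip v{Y_r}\big]\le\sqrt{d\cdot\Pr(\varphi_r>\sigma_r^2/2)}\le C\sqrt{d/K_r}.
\]
Summing over $r$ and using Lemma~\ref{lem:accurate} gives
\[
\E\ip v{Y_0}\ge\sqrt d\,\big(1/3-C/\sqrt L\big).
\]
On the other hand, $Y_0$ depends only on $\omega$, the labels and the public coins. Use the family with label $0$, for which $g=s\sqrt d$. Gaussian integration by parts in $v$ and Lemma~\ref{lem:jacobian} give
\[
\E\ip v{Y_0}=\E\tr J_0\le\E\|J_0\|_*\le Cs\sqrt d\,(\sigma_1+M^{-6})\le C\sqrt d/L^3 .
\]
These two bounds contradict each other when $\mu_0$ is large. So the excess risk averaged over $\omega$ exceeds $w/200=\gamma\mu/(200L^4)$, and some value of $\omega$ gives the required distribution.

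It remains to treat $\mu<\mu_0$, where a lower bound of $c\gamma$ suffices. Use only label $0$ and blank records, with $p_0=w=s\gamma$ for a small absolute constant $s$. If $C_0$ is large, then $d$ is large and $np_0\ge1$. The proofs of Lemma~\ref{lem:accurate}, with $\psi=1$, and of Lemma~\ref{lem:scores}(a) need nothing more. An average excess risk of at most $w/200$ would then give, by integration by parts and \eqref{eq:rule},
\[
\sqrt d/3\le\E\ip v{\hat\theta}=\E\ip{\hat\theta}{S_R}\le Cs\sqrt d .
\]
This is false for small $s$, which completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
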